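\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\smin}{s_{\min}}
\newcommand{\smax}{s_{\max}}

\title{Moment bounds for condition numbers of Gaussian random matrices:\\
A short proof from a single angle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected risk and running time of many procedures based on a Gram matrix
are controlled by moments of the condition number of the data matrix. Sarkar,
Khare and Srivastava showed that these moments stay bounded for an $n\times p$
Gaussian matrix with well-conditioned covariance when $p/n\to\gamma<1$. We give
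a short, self-contained proof that estimates neither of the extreme singular
values. It compares the condition number directly with the angle between one
column and the span of the others, using rotation invariance, the chi-square
moment generating function and the ratio of the volumes of two balls. The bound
is explicit and applies whenever the moment is finite. The same angle gives the
divergence of the moments at $\gamma=1$. We also derive the companion bounds for
the extreme singular values, and identify two necessary corrections to the
original statements.
\end{abstract}

\section{Introduction}

Let $X_n\in\RR^{n\times p}$ be a data matrix with independent Gaussian rows, and
let $S_n=n^{-1}X_n^\top X_n$ be its Gram matrix. Least squares and precision
matrix estimation both require solving linear systems in $S_n$, and the accuracy
and cost of doing so depend on the condition number $\kappa(X_n)$. Averaging
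such guarantees over the design calls for moments of $\kappa(X_n)$. The main
theorem of Sarkar, Khare and Srivastava \cite[Theorem 2.1]{SKS} states that each
fixed moment stays bounded when $p/n\to\gamma\in[0,1)$. Our purpose is to give a
simpler proof of this theorem.

Gaussian condition numbers have been studied extensively since the work of
Edelman \cite{Edelman}. Tail bounds were derived from the joint density of the
Wishart eigenvalues in \cite{CD,ES}, and an estimate obtained from that density
is used in \cite[Lemma 18]{XMRH} to bound negative moments of the smallest
singular value. The proof in \cite{SKS} combines the tail bound of \cite{CD}
with concentration inequalities for both extreme singular values, splitting the
moment integral into three ranges. A second route in \cite{SKS} uses a net for
the smallest singular value, concentration for the largest, and the
Cauchy--Schwarz inequality.

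The closest earlier work is that of B\"urgisser and Cucker \cite{BC}, who extend
a method of Sankar, Spielman and Teng \cite{SST}. Their tail bound
\cite[Theorem 1.1]{BC} can also be integrated to give bounded moments, as they
show for the first moment. They control the smallest singular value by applying
the pseudoinverse to a random unit vector, followed by a spherical cap estimate,
an optimization and Stirling's formula. They control the largest by
bidiagonalization and Gaussian concentration. Thus each of these routes either
passes through the joint eigenvalue density or treats the two ends of the
spectrum separately.

Our proof (Theorem~\ref{thm:kappa}) does neither. We keep the random test vector
of \cite{SST,BC}, a device that Dixon \cite{Dixon} had used to estimate
condition numbers numerically, but insert it into the Kantorovich ratio
\[
V(x)=\frac{(x^\top Wx)(x^\top W^{-1}x)}{\|x\|^4}
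\]
of a standard Wishart matrix $W$. This one quantity detects both ends of the
spectrum, and its law is that of a ratio of two chi-square variables. One
application of Markov's inequality then bounds the whole tail of the condition
number. No net, eigenvalue density, concentration theorem or Gamma function
estimate is needed. The ratio and its law are classical
(Remark~\ref{rem:angle}). Our contribution is their use to bound the tail of the
condition number, which we have not seen elsewhere. The price is a constant that
is exponential in $1/(1-\gamma)$; Remark~\ref{rem:order} shows how to recover
polynomial dependence.

Notation is fixed in Section~\ref{sec:notation}. Section~\ref{sec:main} begins
with the main theorem, whose proof is independent of everything after it, and
then treats the cases $\gamma\ge1$ and the extreme singular values.
Section~\ref{sec:limits} shows that the restrictions in our statements are
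necessary. In particular, the words ``for all $n$'' in \cite[Theorem 2.1]{SKS}
must exclude the finitely many $n$ at which the moment is infinite.

\subsection{Notation and definitions}\label{sec:notation}

The dimension $p$ may depend on $n$. Throughout,
\[
N=\max(n,p),\qquad d=|n-p|+1 .
\]
For $A\in\RR^{n\times p}$, we write $\smax(A)$ and $\smin(A)$ for the largest and
smallest of its $\min(n,p)$ singular values, and $\kappa(A)=\smax(A)/\smin(A)$.
The Euclidean norm is $\|\cdot\|$, and $\preceq$ is the positive semidefinite
order. The matrix $Z_n\in\RR^{n\times p}$ always has i.i.d.\ $\Ncal(0,1)$
entries, so it has full rank almost surely.

We use two facts from calculus. If $\xi\sim\chi^2_k$, then
\begin{equation}\label{eq:mgf}
\EE\big[e^{s\xi}\big]=(1-2s)^{-k/2},\qquad s<1/2 .
\end{equation}
If $Y\ge0$ satisfies $\PP(Y\ge t)\le(a/t)^d$ for all $t>0$, then
\begin{equation}\label{eq:integrate}
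\EE[Y^r]\le a^r+\int_a^\infty rt^{r-1}(a/t)^d\,dt=\frac{d}{d-r}\,a^r,
\qquad 0\le r<d .
\end{equation}

\section{Main results}\label{sec:main}

We work in the setting of \cite{SKS}. The rows of $X_n\in\RR^{n\times p}$ are
i.i.d.\ $\Ncal(0,\Sigma_n)$, and there are constants $c_m,c_M$ such that, for
every $n$,
\begin{equation}\label{eq:cov}
0<c_m\le\lambda_{\min}(\Sigma_n)\le\lambda_{\max}(\Sigma_n)\le c_M<\infty .
\end{equation}

\begin{thm}[Moments of the condition number]\label{thm:kappa}
Assume \eqref{eq:cov}. For all $n,p\ge1$ and $0\le r<d$,
\begin{equation}\label{eq:main}
\EE\big[\kappa(X_n)^r\big]\le
\frac{d}{d-r}\Big(\frac{c_M}{c_m}\Big)^{r/2}\,23^{\,rN/d}.
\end{equation}
In particular, if $p/n\to\gamma\in[0,1)$ and $r\ge0$ is fixed, then
\[
\EE\big[\kappa(X_n)^r\big]\le
K_1(r):=2\,(c_M/c_m)^{r/2}\,23^{\,r/(1-\gamma)}
\]
for all sufficiently large $n$, and the supremum of $\EE[\kappa(X_n)^r]$ over
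all $n$ with $d>r$ is finite.
\end{thm}

The strategy is to look at $V(x)$ in two ways. When $x$ is fixed and the matrix
is random, $V(x)$ is rarely large. When the matrix is fixed and $x$ is random,
$V(x)$ is at least $(\kappa/16)^2$ with probability at least $4^{-p}$. The loss
of $4^p$ is harmless because the tail exponent $d$ is proportional to $n$.

\begin{proof}
Write $X_n=Z_n\Sigma_n^{1/2}$. Then
$c_mZ_nZ_n^\top\preceq X_nX_n^\top\preceq c_MZ_nZ_n^\top$, and the ordered
eigenvalues satisfy the same inequalities. Hence
\begin{equation}\label{eq:reduce}
(c_m/c_M)^{1/2}\,\kappa(Z_n)\le\kappa(X_n)\le(c_M/c_m)^{1/2}\,\kappa(Z_n),
\end{equation}
and it suffices to treat $\kappa:=\kappa(Z_n)$. Transposing $Z_n$ if necessary,
assume $p\le n$. Assume also $p\ge2$, since otherwise $\kappa=1$. Put
\[
W=Z_n^\top Z_n,\qquad
V(x)=\frac{(x^\top Wx)(x^\top W^{-1}x)}{\|x\|^4}\quad(x\ne0).
\]

\smallskip
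\noindent\emph{Fixed vector, random matrix.}
Let $z$ be the first column of $Z_n$, and let $P$ be the orthogonal projection
onto the orthogonal complement of the other columns. Then $P$ has rank $d$ and
is independent of $z$. So $\xi=\|Pz\|^2\sim\chi^2_d$ and
$\eta=\|z-Pz\|^2\sim\chi^2_{p-1}$ are independent. We have $W_{11}=\xi+\eta$, and
the Schur complement formula gives $(W^{-1})_{11}=1/(z^\top Pz)=1/\xi$. Since
$Z_nQ$ has the law of $Z_n$ for every orthogonal $Q$, it follows that
\begin{equation}\label{eq:law}
\big(u^\top Wu,\;u^\top W^{-1}u\big)\overset{\mathrm{law}}{=}
\big(\xi+\eta,\;1/\xi\big)\qquad\text{for every unit vector }u .
\end{equation}
By Markov's inequality and \eqref{eq:mgf}, for all $x\neq0$ and $t>0$,
\begin{equation}\label{eq:Vtail}
\PP\big(V(x)\ge t^2\big)
\le\EE\big[e^{(\xi+\eta-t^2\xi)/4}\big]
=2^{(p-1)/2}\Big(\frac{2}{1+t^2}\Big)^{d/2}
\le2^{n/2}\,t^{-d}.
\end{equation}

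\smallskip
\noindent\emph{Fixed matrix, random vector.}
Let $x$ be uniform on the unit ball of $\RR^p$ and independent of $Z_n$. Given
$Z_n$, let $v,w$ be orthonormal eigenvectors of $W$ for its largest and smallest
eigenvalues. The ball with center $(v+w)/2$ and radius $1/4$ lies in the unit
ball, because $1/\sqrt2+1/4<1$. So $x$ falls in it with conditional probability
$4^{-p}$. When this happens, $x^\top v\ge1/4$ and $x^\top w\ge1/4$, and therefore
\[
V(x)\ge\lambda_{\max}(W)\,(x^\top v)^2\cdot\frac{(x^\top w)^2}{\lambda_{\min}(W)}
\ge\Big(\frac{\kappa}{16}\Big)^2 .
\]

\smallskip
\noindent\emph{Comparison.}
Conditioning on $Z_n$ for the first inequality, and on $x$ for the second, we
obtain
\[
4^{-p}\,\PP(\kappa\ge t)\le\PP\big(V(x)\ge(t/16)^2\big)\le2^{n/2}(16/t)^d .
\]
As $p\ge2$, we have $4^p16^d=2^{4n+4-2p}\le16^n$. Since $16\sqrt2<23$, this gives
\[
\PP(\kappa\ge t)\le23^n\,t^{-d}\qquad\text{for all }t>0 .
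\]
Now \eqref{eq:main} follows from \eqref{eq:integrate} with $a=23^{n/d}$. If
$p/n\to\gamma<1$, then $d\to\infty$ and the right side of \eqref{eq:main} tends
to $K_1(r)/2$, which proves the remaining assertions.
\end{proof}

\begin{remark}[The angle]\label{rem:angle}
If $\theta$ is the angle between the first column of $Z_n$ and the span of the
others, then $V(e_1)=1/\sin^2\theta$. In regression this is the variance
inflation factor of the first predictor, whose deterministic relation to
conditioning is studied in \cite{Berk}. The law \eqref{eq:law} is standard
Wishart theory \cite[Section 3.2]{Muirhead}. Kantorovich's inequality
\cite{Kantorovich} says that the maximum of $V$ is $(\kappa+\kappa^{-1})^2/4$,
attained at $v+w$. The proof does not use this inequality, but it explains where
the small ball is placed.
\end{remark}

We turn to $\gamma\ge1$ and recover the double descent phenomenon of
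\cite[Lemma 2.1]{SKS}; see also \cite{PKB}. In the critical case the argument in
\cite{SKS} invokes the Bai--Yin law. Here the obvious bound $V\le\kappa^2$ is
enough.

\begin{lem}[Double descent]\label{lem:descent}
Assume \eqref{eq:cov} and fix $r>0$.
\begin{enumerate}
\item[(i)] If $p/n\to\gamma\in(1,\infty)$, the last two assertions of
Theorem~\ref{thm:kappa} hold with $r/(1-\gamma)$ replaced by
$r\gamma/(\gamma-1)$.
\item[(ii)] For all $n,p\ge1$,
\[
\EE\big[\kappa(X_n)^r\big]\ge\Big(\frac{c_m}{c_M}\cdot\frac Nd\Big)^{r/2}.
\]
In particular, $\EE[\kappa(X_n)^r]\to\infty$ if $p/n\to1$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from \eqref{eq:main}, since $d\to\infty$ and
$N/d\to\gamma/(\gamma-1)$. Part (ii) is trivial if $\min(n,p)=1$, so by
\eqref{eq:reduce} it suffices to treat $Z_n$ with $2\le p\le n$. We have
$\kappa(Z_n)^2\ge V(e_1)=(\xi+\eta)/\xi$. The variable $\xi+\eta$ is a sum of $n$
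i.i.d.\ squares, $d$ of which make up $\xi$, so $\EE[\xi/(\xi+\eta)]=d/n$ by
symmetry. Jensen's inequality for $y\mapsto y^{-r/2}$ gives
$\EE[\kappa(Z_n)^r]\ge(n/d)^{r/2}$.
\end{proof}

The applications in \cite[Section 3]{SKS} also need each extreme singular value
on its own. For this we use the two factors of $V$ separately, starting with the
lower end of the spectrum. The tail estimate in the next proof is known with a
better constant; see \cite[Lemma 4.1]{CD} and \cite[Proposition 3.1]{BC}. The
argument is that of \cite{BC}, shortened by using a planar projection in place
of the cap estimate and \eqref{eq:mgf} in place of Stirling's formula.

\begin{thm}[Negative moments of the smallest singular value]\label{thm:smin}
For all $n,p\ge1$ and $0\le r<d$,
\[
\EE\big[\smin(Z_n)^{-r}\big]\le\frac{d}{d-r}\Big(\frac{8\sqrt N}{d}\Big)^r .
\]
In particular, if $p/n\to\gamma\in[0,\infty)\setminus\{1\}$, then
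$\EE[(\sqrt n/\smin(Z_n))^r]$ is bounded over all $n$ with $d>r$. For $\gamma<1$
and large $n$ it is at most $2\{8/(1-\gamma)\}^r$.
\end{thm}

\begin{proof}
Assume $p\le n$, and keep the notation of the proof of
Theorem~\ref{thm:kappa}. By \eqref{eq:integrate}, it suffices to show that
$Y=1/\smin(Z_n)$ satisfies $\PP(Y\ge t)\le\{8\sqrt n/(td)\}^d$ for all $t>0$. For
$y>0$, \eqref{eq:mgf} gives
\begin{equation}\label{eq:smallball}
\PP(\xi\le y)\le\EE\big[e^{d(1-\xi/y)/2}\big]\le(ey/d)^{d/2}.
\end{equation}
This settles the case $p=1$, where $Y^{-2}=\xi$ and $d=n$.

For $p\ge2$, let $u$ be uniform on the unit sphere and independent of $Z_n$.
Given $Z_n$, write $(u^\top w,u^\top v)=R(\cos\phi,\sin\phi)$. The angle $\phi$ is
uniform and independent of $R$, and $R^2\sim\mathrm{Beta}(1,(p-2)/2)$, with
$R=1$ if $p=2$. Since $n=d+p-1$,
\[
\PP\Big(R^2\ge\frac dn\Big)=\Big(1-\frac dn\Big)^{(p-2)/2}
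\ge\Big(1+\frac{d}{p-1}\Big)^{-(p-1)/2}\ge e^{-d/2}.
\]
Also $\PP(\cos^2\phi\ge1/2)=1/2$. Hence, with conditional probability at least
$e^{-d/2}/2$, we have $u^\top W^{-1}u\ge Y^2(u^\top w)^2\ge Y^2d/(2n)$. By
\eqref{eq:law} and \eqref{eq:smallball},
\[
\PP(Y\ge t)\le2e^{d/2}\,\PP\Big(\xi\le\frac{2n}{t^2d}\Big)
\le2\Big(\frac{e\sqrt{2n}}{td}\Big)^d\le\Big(\frac{8\sqrt n}{td}\Big)^d .
\qedhere
\]
\end{proof}

At the upper end of the spectrum, the ball argument recovers the standard bound
in \cite[Lemma 2.2]{SKS}.

\begin{lem}[Moments of the largest singular value]\label{lem:smax}
For all $n,p\ge1$ and $r>0$, we have $\EE[\smax(Z_n)^r]\le6\,(3rN)^{r/2}$.
\end{lem}

\begin{proof}
Assume $p\le n$ and write $s=\smax(Z_n)$. Let $x$ be uniform on the unit ball and
independent of $Z_n$, so that $x^\top Wx/\|x\|^2\sim\chi^2_n$. With conditional
probability $4^{-p}$, the point $x$ lies within distance $1/4$ of $3v/4$, and
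then $x^\top Wx/\|x\|^2\ge s^2/4$. By \eqref{eq:mgf},
$4^{-p}\,\EE[e^{s^2/16}]\le2^{n/2}$. Jensen's inequality yields
$\EE[e^{s^2/(16n)}]\le4\sqrt2<6$. To finish, apply
$y^{r/2}\le\{r/(2e)\}^{r/2}e^y$ with $y=s^2/(16n)$, and note that $8/e<3$.
\end{proof}

\begin{remark}[Dependence on the aspect ratio]\label{rem:order}
Let $0<r<d$. Put $k=\lfloor r\rfloor+1\le d$ and $q=(r+k)/2$, and define $q'$ by
$1/q+1/q'=1/r$. Apply H\"older's inequality to $\kappa=\smax\cdot\smin^{-1}$,
using Theorem~\ref{thm:smin} with exponent $q$ and Lemma~\ref{lem:smax} with
exponent $q'$. Since $d/(d-q)\le k/(k-q)$, we get
\[
\EE\big[\kappa(X_n)^r\big]\le C(r)\,(c_M/c_m)^{r/2}\,(N/d)^r ,
\]
where $C(r)$ depends only on $r$.
\end{remark}

\section{Range of the Moment Bounds: Limitations and Caveats}\label{sec:limits}

Our statements differ from those of \cite{SKS} in two respects. We separate
large $n$ from the initial terms of the sequence, and our bound for the smallest
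singular value involves $n$ as well as $n-p$. Both differences are unavoidable.

\begin{prop}\label{prop:limits}
Assume \eqref{eq:cov}.
\begin{enumerate}
\item[(i)] If $\min(n,p)\ge2$ and $r\ge d$, then $\EE[\kappa(X_n)^r]=\infty$.
\item[(ii)] If $2\le p\le n$ and $r>0$, then
\[
\EE\big[\smin(Z_n)^{-r}\big]\ge\Big(\frac{n+1}{d(d+1)}\Big)^{r/2}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
For (i), it suffices by \eqref{eq:reduce} to treat $Z_n$ with $p\le n$. Since
$\kappa(Z_n)^2\ge V(e_1)\ge\eta/\xi$, we have
$\EE[\kappa(Z_n)^r]\ge\EE[\eta^{r/2}]\,\EE[\xi^{-r/2}]$. The density of $\xi$ is
proportional to $y^{d/2-1}e^{-y/2}$, so the last factor is infinite when
$r\ge d$.

For (ii), write $Z_n=(z,Z')$, $W'=Z'^\top Z'$ and $\beta=W'^{-1}Z'^\top z$. The
matrix $Z_n$ maps $(1,-\beta^\top)^\top$ to $Pz$, so
$\smin(Z_n)^2\le\xi/(1+\|\beta\|^2)$. Given $Z'$, the variables $\xi\sim\chi^2_d$
and $\beta\sim\Ncal(0,W'^{-1})$ are independent. Thus $\|\beta\|^2$ has the law of
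$g^\top W'^{-1}g$, where $g\sim\Ncal(0,I_{p-1})$ is independent of $Z'$. Apply
\eqref{eq:law} to $Z'$; it remains valid for a single column, with $\eta=0$. We
find that $\|\beta\|^2$ has the law of $\|g\|^2/\xi'$, where
$\xi'\sim\chi^2_{d+1}$ is independent of $g$. Therefore
\[
\EE\big[\smin(Z_n)^2\big]\le d\;\EE\Big[\frac{\xi'}{\xi'+\|g\|^2}\Big]
=\frac{d(d+1)}{n+1},
\]
and Jensen's inequality completes the proof.
\end{proof}

\begin{remark}[The initial terms]
Theorem 2.1 of \cite{SKS} is stated for all $n$, with a constant depending only
on $r,\gamma,c_m,c_M$. However, the hypothesis $p/n\to\gamma$ does not constrain
any single term. A term with $n=p=2$ has infinite mean condition number by
Proposition~\ref{prop:limits}(i). For $r>0$, a term with $d=\lfloor r\rfloor+1$
and large $n$ has a finite but arbitrarily large $r$th moment by
Lemma~\ref{lem:descent}(ii). So a constant of that form can only be valid for
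large $n$, and enlarging it can only cover the terms with finite moment.
Theorem~\ref{thm:kappa} proves both assertions, and \eqref{eq:main} bounds the
initial terms explicitly.
\end{remark}

\begin{remark}[The smallest singular value]
The first inequality of \cite[Theorem 2.2]{SKS} bounds $\EE[\smin(Z_n)^{-r}]$ by
a function of $r$ and $n-p$ alone. Proposition~\ref{prop:limits}(ii), with $d$
fixed and $n\to\infty$, rules this out. The discrepancy arises in inequality
(17) of \cite{SKS}, where the net cardinality $7^p$ is replaced by
$7^{(n-p-r+1)/2}$. Theorem~\ref{thm:smin} and Proposition~\ref{prop:limits}(ii)
show that the correct order is $(\sqrt n/d)^r$. When $p/n\le\gamma_0<1$, this is
at most $\{(1-\gamma_0)d\}^{-r/2}$, so the inequality of \cite{SKS} holds once its
constants may depend on $\gamma_0$.
\end{remark}

\end{document}
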